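# The evaluation complexity of nonsmooth complementarity problems with a smooth merit function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Convergence theorems for nonsmooth Levenberg-Marquardt methods commonly assume a smooth merit function and nonsingular generalized Jacobians. We determine how much work these two hypotheses allow. Consider the problem $F\ge0$, $Z\ge0$, $Z^{\mathrm T}F=0$ in $\mathbb R^n$, with $F$ locally Lipschitz and $Z$ smooth. Suppose that the merit function is continuously differentiable, and that all row-wise B-Jacobians of the natural residual, and their inverses, have norm at most $\kappa$. For $n\ge5$ and $\kappa$ above an absolute constant, halving a residual of norm at most 1 takes $\kappa^{\Theta(n)}$ evaluations in the worst case, even for randomized methods with exact derivatives of all orders. If the merit gradient is $L$-Lipschitz on a level set, the Levenberg-Marquardt method needs $O(\kappa^6L\log(2\kappa L))$ evaluations. Every method needs $L^{1-o(1)}$ once $n$ and $\kappa$ exceed fixed powers of $\log L$. The hard residuals are not injective, so the lower bounds do not cover globally Clarke-regular problems or P-functions.

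**KEYWORDS:** Levenberg-Marquardt method, B-subdifferential, oracle complexity, lower bound

## INTRODUCTION

We study the complementarity problem

$$F(x)\ge0,\quad Z(x)\ge0,\quad Z(x)^{\mathrm T}F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $Z:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Its natural residual is $G=\min\{Z,F\}$ and its merit function is $\Psi=\frac12\|G\|^2$. Chen and Gao [1], building on Ref. 2, analysed Levenberg-Marquardt methods for (1). Their local analysis assumes nonsingularity of the matrices assembled row by row from B-subdifferentials. Their global analysis assumes that $\Psi$ is continuously differentiable. Similar hypotheses underlie the standard semismooth methods [3, 4].

When both hypotheses hold uniformly, every stationary point of $\Psi$ is a solution and every Newton system is well conditioned. We ask whether (1) can then be solved efficiently, and whether any method is substantially better than Levenberg-Marquardt. Both answers are negative. With $\kappa$ bounding the matrices and their inverses, Theorem 2 gives the worst-case cost $\kappa^{\Theta(n)}$ of grid search, for $n\ge5$ and large $\kappa$. If $\nabla\Psi$ has Lipschitz constant $L$, Theorem 3 shows that the Levenberg-Marquardt method is optimal up to a factor $L^{o(1)}$, provided that $n\ge(\log L)^3$ and $\kappa$ lies between a fixed power of $\log L$ and $L^{o(1)}$.

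Upper bounds for nonsmooth Levenberg-Marquardt methods were given by Ueda and Yamashita [5], and our Theorem 1 is a routine bound of that kind. The classical exponential lower bounds for equations [6, 7] impose no nonsingularity. Yue, Fang and Lin [8] proved a lower bound linear in $L$ under the Polyak-Łojasiewicz inequality; see Ref. 9 for minimax problems. Their bound concerns scalar functions and first-order methods, in a dimension at least of the order of the number of queries. Here a method sees the whole residual and all its derivatives, and the dimension can be polylogarithmic in $L$.

The closest construction is that of Kornowski and Shamir [10], who hid a descending channel in a Lipschitz function and made its entrance hard to locate. The scalar function behind Theorem 2 is a smooth variant of theirs. We also use the zero-chain argument [11], a recursion in the spirit of Ref. 12, and sawtooth corrugations of the kind used for implicit differential equations [13]. There are two new ingredients. The first turns a scalar function into a uniformly nonsingular square system that reveals no additional information. The second is a recursive system of locked channels whose cost is almost linear in $L$, while its slopes stay within polylogarithmic factors of 1.

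The next section fixes the problem class and the model. We then give the upper bounds, followed by the lower bounds. The last section treats $Z(x)=x$ and the Fischer-Burmeister function.

## PRELIMINARIES

Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We fix a nonincreasing $C^\infty$ function $\psi$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$.

Let $f_i$ and $z_i$ be the components of $F$ and $Z$. The set $\partial_{\mathrm B}f_i(x)$ consists of the limits of gradients of $f_i$ at points tending to $x$. As in Refs. 1, 2, $\bar V(x)$ is the set of matrices whose $i$th row, for each $i$, belongs to

$$\bar V_i(x)=\begin{cases}\{\nabla z_i(x)\},&z_i(x)<f_i(x),\\ \{\nabla z_i(x)\}\cup\partial_{\mathrm B}f_i(x),&z_i(x)=f_i(x),\\ \partial_{\mathrm B}f_i(x),&z_i(x)>f_i(x).\end{cases}$$

**Proposition 1 (Ref. 2)** *The compact-valued map $\bar V$ is upper semicontinuous.*

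**Proposition 2 (Ref. 14)** *Suppose that a function is piecewise smooth near $x$, that is, a continuous selection of finitely many $C^\infty$ functions. Then it is locally Lipschitz and semismooth at $x$, and each element of its B-subdifferential at $x$ is the gradient of one of these functions.*

**Definition 1** For $\kappa\ge1$ and $1\le L\le\infty$, the class $\mathcal P(n,\kappa,L)$ consists of the problems (1) with $\|G(0)\|\le1$ that satisfy the following conditions.

- (A1) For all $x$, every $V\in\bar V(x)$ is nonsingular, with $\|V\|\le\kappa$ and $\|V^{-1}\|\le\kappa$.
- (A2) $\Psi$ is continuously differentiable.
- (A3) If $L<\infty$, then $\nabla\Psi$ is $L$-Lipschitz on every segment contained in $\{\|G\|\le2\}$.

**Definition 2** A *query* at $x$ returns the germs of $F$ and $Z$ at $x$. These determine the exact values and all ordinary or generalized derivatives there. A method may be randomized and may compute without limit between queries. The complexity $\mathcal C(n,\kappa,L)$ is the least number of queries within which some method, on every problem in $\mathcal P(n,\kappa,L)$ and with probability at least $1/2$, queries a point satisfying

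$$\|G(x)\|\le\tfrac12\|G(0)\|.\tag{2}$$

## THE LEVENBERG-MARQUARDT METHOD AND ITS COMPLEXITY

Almost everywhere, $G'(x)\in\bar V(x)$ and $\nabla\Psi=G'^{\mathrm T}G$. Hence $G$ is $\kappa$-Lipschitz. By Proposition 1 and (A2), every $x$ has a matrix $V\in\bar V(x)$ with

$$\nabla\Psi(x)=V^{\mathrm T}G(x),\quad\text{and so}\quad\|\nabla\Psi(x)\|\ge\|G(x)\|/\kappa.\tag{3}$$

The following is Method II of Ref. 1, with the matrix chosen to satisfy (3).

**Algorithm 1** Levenberg-Marquardt method

Step 1: Choose $\bar\alpha,\bar\beta,\bar\gamma\in(0,1)$. Set $x_0=0$ and $j=0$.

Step 2: Stop if $G(x_j)=0$. Otherwise take $V_j\in\bar V(x_j)$ satisfying (3), and solve
$$(V_j^{\mathrm T}V_j+\|G(x_j)\|^2I)d_j=-V_j^{\mathrm T}G(x_j).$$

Step 3: If $\|G(x_j+d_j)\|\le\bar\gamma\|G(x_j)\|$, put $t=1$. Otherwise let $t$ be the largest of $1,\bar\beta,\bar\beta^2,\dots$ with
$$\Psi(x_j+td_j)\le\Psi(x_j)+\bar\alpha t\nabla\Psi(x_j)^{\mathrm T}d_j.$$
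Set $x_{j+1}=x_j+td_j$, increase $j$, and return to Step 2.

**Theorem 1** *We have $\mathcal C(n,\kappa,\infty)\le1+(3\kappa)^{2n}$. For finite $L$, Algorithm 1 attains (2) on $\mathcal P(n,\kappa,L)$ within $O(\kappa^6L\log(2\kappa L))$ queries. The implied constant depends only on $\bar\alpha,\bar\beta,\bar\gamma$.*

*Proof:* By (3), the gradient of $\|G\|$ has norm at least $1/\kappa$ wherever $G\ne0$. A minimizer of $\|G(x)\|+\|x\|/(2\kappa)$ is therefore a solution, of norm at most $2\kappa\|G(0)\|$. The ball of that radius has a $\|G(0)\|/(2\kappa)$-net with at most $(1+8\kappa^2)^n$ points. One of them satisfies (2).

In Algorithm 1 we have $\|G(x_j)\|\le1$, so the matrix in Step 2 has eigenvalues in $[\kappa^{-2},2\kappa^2]$. With $\Delta=-\nabla\Psi(x_j)^{\mathrm T}d_j$,
$$\|d_j\|\le\kappa,\qquad\Delta\ge\|d_j\|^2/\kappa^2,\qquad\Delta\ge\Psi(x_j)/\kappa^4.$$
For $t\le(1-\bar\alpha)/(L\kappa^2)$ the step stays in $\{\|G\|\le2\}$, and (A3) gives
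$$\Psi(x_j+td_j)\le\Psi(x_j)-t\Delta+\tfrac12L\kappa^2t^2\Delta\le\Psi(x_j)-\bar\alpha t\Delta.$$
Each iteration thus uses $O(\log(2\kappa L))$ queries and multiplies $\Psi$ by at most $\max\{\bar\gamma^2,\,1-\bar\alpha\bar\beta(1-\bar\alpha)/(L\kappa^6)\}$. □

## HARD PROBLEMS AND THEIR COMPLEXITY

### From a scalar function to a nonsingular system

Let $K\ge100$, $H\ge1$ and $\rho=1/K$. Call $\varphi:\mathbb R^{n-1}\to\mathbb R$ *$(K,H)$-admissible* if $\varphi(0)\le1$ and there is a point $y^*$ with $\|y^*\|\le1/100$ such that:

- (F1) $\varphi(y)=\|y-y^*\|$ when $\|y-y^*\|\le\rho$, and $\varphi>\rho$ elsewhere;
- (F2) off $y^*$, $\varphi$ is $C^\infty$, $1/K\le\|\nabla\varphi\|\le K$, and $|\varphi-y^{\mathrm T}\nabla\varphi|\le K$;
- (F3) $\|\nabla^2\varphi\|$, $\|\nabla^2\varphi\,y\|$ and $|y^{\mathrm T}\nabla^2\varphi\,y|$ are at most $H$ when $\|y-y^*\|\ge\rho/4$.

For $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$, put
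$$R=\sqrt{1+s^2},\qquad u(x)=\varphi(y/R),\qquad h(x)=\sqrt{R^2u^2+s^2}.$$

**Lemma 1** *Each $(K,H)$-admissible $\varphi$ gives a problem in $\mathcal P(n,K^C,K^CH)$ with $\|G\|=h$. Here $F=G$ is piecewise smooth, $\Psi$ and $Z$ are $C^\infty$, and the solution is unique. Wherever $u(x)>\rho$, the answer to a query is determined by $x$ and the germ of $\varphi$ at $y/R$, through a rule depending only on $n,K,H$.*

*Proof:* In this proof $O(\cdot)$ hides factors $K^C$. Let $\lambda_0=K^{-C'}$ with $C'$ a sufficiently large absolute constant, and let $\Omega=\{u\ge\rho/4\}$. On $\Omega$, the first $n-1$ components of $G$ will oscillate with small amplitude along the level sets of $h$.

*A frame.* By (F2), $\|\nabla h\|\le3K$. On $\Omega$,
$$\|\nabla_yh\|=(Ru/h)\|\nabla\varphi\|\ge1/(8K^2).$$
Where $u>0$, define a unit vector $e$, an angle $\vartheta\in(0,\pi)$ and a matrix $T$ by
$$\nu=\frac{\nabla h}{\|\nabla h\|}=\begin{pmatrix}\sin\vartheta\,e\\\cos\vartheta\end{pmatrix},\qquad T=\begin{pmatrix}I-(1-\cos\vartheta)ee^{\mathrm T}\\-\sin\vartheta\,e^{\mathrm T}\end{pmatrix}.\tag{4}$$
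The columns $T_1,\dots,T_{n-1}$ form a smooth orthonormal basis of $\nu^\perp$. By (F2) and (F3), $\|\nabla^2(Ru)\|\le C(K+H)$ on $\Omega$. So the derivative of $T$ is bounded on $\Omega$ in terms of $n,K,H$.

*The oscillations.* Let $\epsilon=\lambda_0/(100\sqrt n)$, and fix a finite $\epsilon$-net $\mathcal N$ of the unit sphere. For $\delta>0$ and $u>0$, set
$$\tilde\zeta_i=\min_{\omega\in\mathcal N}\bigl\{\operatorname{dist}(\omega^{\mathrm T}x,2\delta\mathbb Z)+\delta\epsilon^{-2}\|\omega-T_i\|^2\bigr\},$$
$$\zeta_i=\min\{\tilde\zeta_i,\ 3\delta(1-\psi(4u/\rho))\}.$$
Then $0\le\tilde\zeta_i\le2\delta$, so every minimizing $\omega$ is within $\sqrt2\epsilon$ of $T_i$. Also, $\zeta_i=0$ for $u\le\rho/4$, and only $\tilde\zeta_i$ is active for $u\ge\rho/2$.

Choose $\delta$ small in terms of $n,K,H$. Then $\|\zeta\|\le\lambda_0h$ on $\Omega$, and the gradient of every active piece of $\zeta_i$ is within $2\epsilon$ of
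$$\sigma_iT_i,\qquad\sigma_i\in\{0,1,-1\},\quad\text{with }\sigma_i\ne0\text{ if }u\ge\rho/2.\tag{5}$$

*The region $u\le\rho$.* Put $y'=y-Ry^*$ and $x'=(y',s)$. In this region $h=\|x'\|$, and we write $\nu'=x'/h=(\sin\vartheta'\,e,\cos\vartheta')$. Where $u>0$, the vector $e$ is the same as in (4). The Jacobian $A$ of $x\mapsto x'$ satisfies $\|A-I\|\le1/100$. Define
$$\lambda=\lambda_0+(1-\lambda_0)\psi(16h/\rho),\qquad\tan(\beta/2)=\lambda\tan(\vartheta'/2),$$
$$\bar G=h\,(\sin\beta\,e,\ \cos\beta)=(\mu y',\ h\cos\beta),\qquad\mu=\frac{2\lambda}{1+\cos\vartheta'+\lambda^2(1-\cos\vartheta')}.$$
On each sphere $\|x'\|=h$ this is a Möbius transformation, smooth also at the poles. Its conformal factor is $\partial\beta/\partial\vartheta'=\mu\in[\lambda,1/\lambda]$.

Near $x'=0$ we have $\bar G=x'$. Elsewhere, in orthonormal polar frames, the Jacobian with respect to $x'$ is block triangular. Its diagonal blocks are $1$ and $\mu I$, and its off-diagonal block has norm at most $C/\lambda_0$. Hence $\bar G'$ and its inverse have norm at most $C/\lambda_0^2$.

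For $\rho/8\le u\le\rho$ we have $\lambda=\lambda_0$ and $1+\cos\vartheta'\ge\frac12\sin^2\vartheta'\ge\rho^2/512$. Thus $\lambda_0\le\mu=O(\lambda_0)$ and $\cos\beta=1-O(\lambda_0)$ there. Let $\bar g=\psi(2u/\rho)\mu y'$, extended by zero for $u\ge\rho$. For $u\le\rho$ we have $\|\nabla u\|\le C/R$ and $\|\nabla\cos\vartheta'\|\le C/h$. Therefore
$$\|\bar g\|/h=O(\lambda_0),\qquad\|\bar g'\|=O(\lambda_0)\quad\text{on }\Omega.$$

Now put $g=\bar g+\zeta$ and
$$G=\bigl(g,\ \sqrt{h^2-\|g\|^2}\bigr)\ \text{ on }\Omega,\qquad G=\bar G\ \text{ off }\Omega.$$
The two formulas agree for $\rho/8\le u\le\rho/4$. So $G$ is piecewise smooth and $\|G\|=h$.

*Nonsingularity on $\Omega$.* Choose the rows of $V$ independently from the B-subdifferentials of the components of $G$. By Proposition 2 and (5), the first $n-1$ rows form a matrix
$$W=\bar g'+\Sigma T^{\mathrm T}+E,\qquad\Sigma=\operatorname{diag}(\sigma_i),\quad\|E\|\le\lambda_0/50.$$
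For some possibly different matrix $\tilde W$ of this form, the last row is
$$\frac{h\nabla h^{\mathrm T}-g^{\mathrm T}\tilde W}{\sqrt{h^2-\|g\|^2}}=\nabla h^{\mathrm T}+O(\lambda_0).$$
Consequently,
$$V\,[\,T\ \ \nu\,]=\begin{pmatrix}WT&O(\lambda_0)\\O(\lambda_0)&\|\nabla h\|+O(\lambda_0)\end{pmatrix}.\tag{6}$$

We claim that $\|(WT)^{-1}\|\le2/\lambda_0$. For $u\ge\rho/2$ this follows from $WT=\Sigma+O(\lambda_0)$ and (5).

For $u<\rho/2$, let $T'$ be the frame (4) for $\nu'$. Since $\nabla h=A^{\mathrm T}\nu'$, we have $\|T-T'\|=\|\nu-\nu'\|\le1/50$, and the columns of $AT$ are orthogonal to $\nu'$. Differentiating $\bar g=h\sin\beta\,e$ along the sphere gives
$$\bar g'T=\mu\bigl(I-(1-\cos\beta)ee^{\mathrm T}\bigr)T'^{\mathrm T}AT=\mu(I+\Xi),\qquad\|\Xi\|\le1/10.$$
Thus $WT=(\mu I+\Sigma)+\mu\Xi+ET$. The diagonal entries of $\mu I+\Sigma$ have modulus at least $\mu$, and the other terms have total norm below $\mu/2$. This proves the claim.

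The Schur complement of $WT$ in (6) is now $\|\nabla h\|+O(\lambda_0)\ge1/(16K^2)$. Hence $\|V\|$ and $\|V^{-1}\|$ are everywhere at most some $\kappa=K^C$.

*The complementarity problem.* Take $F=G$ and $z_i(x)=2+\kappa^2+\|x\|^2$. Then $z_i>1+\kappa\|x\|\ge f_i$, so $G$ is the natural residual and (A1) holds. The function $2\Psi=(Ru)^2+s^2$ is $C^\infty$ and vanishes only at $(y^*,0)$. Its Hessian is $O(H)$ on $\{h\le2\}$, by the bound on $\nabla^2(Ru)$ in $\Omega$ and the identity $2\Psi=\|x'\|^2$ outside. Finally, $g=\tilde\zeta$ where $u>\rho$, which gives the assertion about queries. □

### A hidden channel

Let $0<\alpha\le1/8$ and $0<\tau\le\alpha r/100$, and let $w$ be a unit vector. For a vector $v$, write $a=w^{\mathrm T}v$ and $b=\|v-aw\|$. Set
$$\mathcal K(w)=\{v\ne0:\ b\le2\alpha a\},\qquad B(v)=\|v-rw\|-r.$$
Let $\chi_1=\psi(b/(\alpha a))\,\psi(a/(2r))$ for $a>0$, and $\chi_1=0$ otherwise. Define
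$$\chi=1-(1-\chi_1)\bigl(1-\psi(\|v\|/\tau)\bigr),\qquad q_{w,r}(v)=(1-\chi)\|v\|+\chi B(v).$$

**Lemma 2** *The function $q=q_{w,r}$ is $C^\infty$ off $rw$, and $0\le\|v\|-q\le2\min\{\|v\|,r\}$. Moreover:*

*(a) $q=B$ when $\|v-rw\|\le\alpha r/2$;*

*(b) $q=\|v\|$ when $\|v\|\ge5r$, and also when $\|v\|\ge2\tau$ and $v\notin\mathcal K(w)$;*

*(c) off $rw$, $\alpha/8\le\|\nabla q\|\le C/\alpha$ and $\|\nabla^2q\|\le C/(\alpha^2\tau)+1/\|v-rw\|$.*

*Proof:* The function $\chi$ is smooth and equals 1 for $\|v\|\le\tau$. Its derivatives of order $j=1,2$ are bounded by $C/(\alpha\|v\|)^j$. Also $0\le\|v\|-B\le2\min\{\|v\|,r\}$. Together with the definitions, these facts give everything except the lower bound in (c).

Let $e_r=v/\|v\|$. If $a\ge2r$, then $e_r^{\mathrm T}\nabla B\ge1/3$ and $e_r^{\mathrm T}\nabla\chi\le0$. Hence $e_r^{\mathrm T}\nabla q\ge1/3$.

Suppose that $a<2r$. Let $e_\theta$ be the unit vector in the direction of increasing angle from $w$. Then
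$$\nabla q=\chi\nabla B+c_1e_r+c_2e_\theta,\qquad c_1\ge1-\chi,\quad c_2\ge0,$$
where $c_2=0$ unless $\alpha a\le b\le2\alpha a$. There are three cases.

If $v=0$ or $b<\alpha a$, then $q=B$ nearby and $\|\nabla q\|=1$.

If $v\ne0$ and $a\le0$, then $c_2=0$ and $e_r^{\mathrm T}\nabla B\ge0$. So $\|\nabla q\|^2\ge\chi^2+(1-\chi)^2\ge1/2$.

Otherwise $a>0$ and $b\ge\alpha a$. The component of $\nabla q$ along $(v-aw)/b$ is then at least $\alpha(c_1+c_2)/2$. The triangle inequality also gives $\|\nabla q\|\ge1-2(c_1+c_2)$. One of these two bounds is at least $\alpha/8$. □

We need a smoothed norm, a *bump* at the end of the channel, and a *lock*:
$$\ell(v)=\bigl(1-\psi(\|v\|/(2\tau))\bigr)\|v\|,\qquad t_{w,r}(v)=\psi\bigl(4\|v-rw\|/(\alpha r)\bigr),$$
$$Q_{w,r}(v,\xi)=\bigl[1-(1-\xi)\psi(\|v\|/(2\tau))\bigr]q_{w,r}(v)+\ell(v-rw)-\|v-rw\|.$$
All three are $C^\infty$, and the support of $t_{w,r}$ lies in $\mathcal K(w)$. For $0\le\xi\le1$,
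$$\bigl|Q-\|v\|\bigr|\le3r,\qquad|\partial Q/\partial\xi|\le4\tau.\tag{7}$$
The open lock $Q(\cdot,1)$ equals $q$ at distance more than $4\tau$ from $rw$. The closed lock does not reveal $w$:
$$Q_{w,r}(\cdot,0)=\ell\ \text{ near every point outside }\mathcal K(w),\text{ including }0.\tag{8}$$

### Recursive locks

Fix integers $J,M\ge1$ and $D\ge0$. Split $\mathbb R^{n-1}$ into $k=MD+2$ blocks, each of dimension at least $d\ge2$. There is one block of level 0, there are $M$ blocks of each level $1,\dots,D$, and there is one block of level $D+1$. Let $\|\cdot\|_*$ denote the sum of the block norms. With a sufficiently small absolute constant $c_0$, put
$$\gamma=\frac{c_0\alpha^2}{M},\quad r_l=\frac{\gamma^{D+1-l}}{100},\quad\varrho_i=\gamma^{i-1}r_0,\quad\tau=\frac{c_0\alpha^2\varrho_J}{k^3}.$$
A function of level $l$ depends on the blocks of levels at most $l$. It comes with an ordered list of unit vectors, a *target* point and a *key* function.

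**Level 0.** Given $w_1,\dots,w_J$, let $o_0=0$ and $o_i=o_{i-1}+\varrho_iw_i$. Define
$$p(z)=\|z\|+\sum_{i=1}^J\bigl[q_{w_i,\varrho_i}(z-o_{i-1})-\|z-o_{i-1}\|\bigr]+\bigl[\ell(z-o_J)-\|z-o_J\|\bigr].\tag{9}$$
The bump of $w_i$ is $t_{w_i,\varrho_i}(z-o_{i-1})$. The target is $o_J$, and the key is the bump of $w_J$.

Each bracket after the first is supported where the preceding bump equals 1. There, by Lemma 2(a), the earlier terms sum to the distance from that bump's centre, minus a constant. So $p$ is smooth. At distance more than $4\tau$ from $o_J$, it is locally a constant plus a translate of one function $q$.

**Levels $1\le l\le D$.** Take functions $p^0,\dots,p^M$ of level $l-1$, with variable $z$, and unit vectors $w_1,\dots,w_M$ for the new blocks $v_1,\dots,v_M$. Put $t_0=1$, $t_i=t_{w_i,r_l}(v_i)$, and
$$\theta_j=t_j\prod_{i>j}(1-t_i),\qquad\xi_i(z)=1-\prod_{j=i-1}^M\bigl(1-\mathrm{key}_{p^j}(z)\bigr).$$
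The weights $\theta_j$ are nonnegative and sum to 1. Define
$$p(v_1,\dots,v_M,z)=\sum_{i=1}^MQ_{w_i,r_l}(v_i,\xi_i(z))+\sum_{j=0}^M\theta_j\,p^j(z).\tag{10}$$
Thus solving $p^{i-1}$ opens the $i$th channel, and descending that channel brings in $p^i$.

The target of $p$ is $(r_lw_1,\dots,r_lw_M)$ followed by the target of $p^M$. Its key is that of $p^M$. Its list consists of the list of $p^0$, then $w_1$, then the list of $p^1$, then $w_2$, and so on, ending with the list of $p^M$.

**Level $D+1$.** Use (10) with one new block, a function $p^0$ of level $D$, and $p^1=S$. Here $S$ denotes the sum of $\ell$ over the blocks of its argument. It has target 0, key 0 and an empty list.

The complete list has
$$N=(J+1)(M+1)^D$$
vectors, which we now number $w_1,\dots,w_N$. Put $r=r_{D+1}=1/100$. The top function $p$ has target $y^*=(rw_N,0)$, and $p+r=S(y-y^*)$ for $\|y-y^*\|\le\alpha r/4$. Set
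$$\varphi=\chi_*\|y-y^*\|+(1-\chi_*)(p+r),\qquad\chi_*=\psi\bigl(8\|y-y^*\|/(\alpha r)\bigr).$$

**Lemma 3** *For every choice of the vectors, $\varphi$ is $(K,H)$-admissible with $K=(k/\alpha)^C$ and $H=K^C/\tau$. Moreover, $\varphi(y)\ge\|y\|-1$ and $\varphi(0)\le1.1r$. If the top block of $y$ is outside $\mathcal K(w_N)$, then $\varphi(y)\ge0.9r>1/K$.*

*Proof:* The *core* of a function is the set of points all of whose blocks are within $4\tau$ of the corresponding blocks of its target. We prove the following for functions of level $l$, by induction.

1. $\bigl|p-\|\cdot\|_*\bigr|\le4Mr_l$. At the top level the bound is $4r$.
2. Outside the core, the gradient in some block has norm at least $\alpha/16-l\alpha/(32k)$.
3. Every block gradient has norm at most $C/\alpha+l\alpha/(32k)$, and $\|\nabla^2p\|\le(l+1)(k/\alpha)^C/\tau$.
4. If a block $v$ of level $l'$ has $\|v\|>5r_{l'}$, then $\nabla_vp=v/\|v\|$.

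At level 0 these follow from Lemma 2 and the description after (9). At higher levels, statements 1 and 4 follow from (7), (10) and Lemma 2(b).

For the others we use two estimates. We have $\sum_j\theta_j=1$ and $\sum_j|\partial\theta_j/\partial t_i|\le2$. Subtracting $\|z\|_*$ from each $p^j$ therefore gives
$$\Bigl\|\nabla_{v_i}\sum_j\theta_jp^j\Bigr\|\le\frac{CMr_{l-1}}{\alpha r_l}\le\frac\alpha{16}.\tag{11}$$
Keys have gradients of norm at most $C/(\alpha\varrho_J)$. So (7) gives
$$\Bigl\|\nabla_z\sum_iQ_{w_i,r_l}(v_i,\xi_i(z))\Bigr\|\le\frac{Ck^2\tau}{\alpha\varrho_J}\le\frac\alpha{32k}.\tag{12}$$
These yield the gradient bound in statement 3.

The Hessian of (10) is the convex combination $\sum_j\theta_j\nabla^2p^j$ plus terms of total norm at most $(k/\alpha)^C/\tau$. To see this, use Lemma 2(c) and note that all first derivatives of $\xi_i$ and $\theta_j$ are at most $Ck/\tau$. Second derivatives of $\xi_i$ are at most $Ck^2/\tau^2$ and are multiplied by at most $4\tau$. Second derivatives of $\theta_j$ are at most $Ck^2/(\alpha r_l)^2$ and, as in (11), are multiplied by at most $r_l$. This proves statement 3.

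For statement 2, suppose first that some $v_i$ is more than $4\tau$ from both $0$ and $r_lw_i$. Lemma 2(c) and (11) then give $\|\nabla_{v_i}p\|\ge\alpha/16$.

Otherwise all $t_i$ are locally constant and equal to 0 or 1. Let $j$ be the largest index with $t_j=1$, so that $\theta_j=1$. If $z$ is outside the core of $p^j$, apply the induction hypothesis and (12).

It remains to treat $z$ in the core of $p^j$. Since the whole point is outside the core of $p$, some $v_i$ with $i\le j+1$ is within $4\tau$ of 0. In particular, $p^j$ is not the function $S$ of the top level. Hence $\mathrm{key}_{p^j}(z)=1$, so $\xi_i=1$ and $\|\nabla_{v_i}p\|\ge\alpha/8$. The induction is complete.

The core of the top function lies within $4k\tau$ of $y^*$. On the annulus $\alpha r/8\le\|y-y^*\|\le\alpha r/4$, the function $S(y-y^*)$ is at least $\|y-y^*\|-4k\tau$. Its radial derivative there is at least $1-32k\tau/(\alpha r)$. So the radial derivative of $\varphi$ on the annulus is at least $1-Ck\tau/(\alpha r)\ge1/2$. It follows that $\|\nabla\varphi\|\ge\alpha/32$ off $y^*$.

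Statement 1 gives $\varphi\ge\|y\|-1$. Hence $\varphi$ attains its minimum over $\|y-y^*\|\ge\alpha r/8$, and it must do so on the boundary. This proves (F1).

For the remaining parts of (F2) and (F3), only $\|y\|>1$ needs comment. Write $y=y_1+y_2$, where $y_2$ collects the blocks covered by statement 4. Then
$$\|y_1\|_*\le1,\qquad y_2^{\mathrm T}\nabla\varphi=\|y_2\|_*,\qquad\nabla^2\varphi\,y_2=0.$$
Statements 1 and 3 now give the required bounds.

Finally, $\varphi(0)\le r+4Mr_D\le1.1r$. If the top block is outside $\mathcal K(w_N)$, then $\varphi\ge r-4\tau-4Mr_D\ge0.9r$. □

**Lemma 4** *There is an absolute constant $C_0$ with the following property. If $N^2(2\alpha)^{d-1}\le1/4$, $\kappa\ge(k/\alpha)^{C_0}$ and $L\ge(k/\alpha)^{C_0}/\tau$, then $\mathcal C(n,\kappa,L)>N$.*

*Proof:* Choose $w_1,\dots,w_N$ independently and uniformly on their spheres. Lemmas 1 and 3 give a random problem in $\mathcal P(n,\kappa,L)$.

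Let $\mathcal K_i$ be the set of $y$ whose block associated with $w_i$ lies in $\mathcal K(w_i)$. For a vector of level 0, this cone is translated to the start of its channel in (9), which depends only on earlier vectors. The bump of $w_i$ is supported in $\mathcal K_i$.

We claim that for each $j\le N$ there is a function $\varphi_j$, depending only on $w_1,\dots,w_j$, such that
$$\varphi=\varphi_j\ \text{ near every }y\notin\bigcup_{i\ge j}\mathcal K_i.\tag{13}$$
Near such a point, $\chi_*$ vanishes, as do all bumps with index at least $j$, including those used as keys. Consider $i>j$.

- Suppose that $w_i$ belongs to a lock. The keys controlling it have indices at least $i-1$. So the lock is closed and equals $\ell$, by (8).
- Suppose that $w_i$ occurs in a function (9) and is not its first vector. Then its term vanishes together with the bump of $w_{i-1}$.
- Suppose that $w_i$ is the first vector of a function (9). Then $w_{i-1}$ belongs to a lock. The function is multiplied by a weight containing the bump of $w_{i-1}$, which vanishes.

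The last bracket of a function (9) also vanishes if its last vector has index at least $j$. These substitutions do not depend on the point $y$. They define $\varphi_j$ and prove (13).

Fix the random seed of a method, and let $(y_j,s_j)$ be its $j$th query, for $j\le N$. Call this query *bad* if $\eta_j=y_j/\sqrt{1+s_j^2}$ belongs to some $\mathcal K_i$ with $i\ge j$. By Lemmas 1 and 3 and (13), a query that is not bad can be answered from $\varphi_j$. Such a query has
$$\|G\|\ge\varphi(\eta_j)\ge0.9r>\tfrac12\|G(0)\|.$$

Consider the auxiliary run in which the $j$th query is answered from $\varphi_j$, with a fixed default answer if the rule of Lemma 1 does not apply. Its points $\hat\eta_j$ depend only on $w_1,\dots,w_{j-1}$. They agree with $\eta_j$ up to and including the first bad query.

For $i\ge j$, condition on $w_1,\dots,w_{i-1}$. The event $\hat\eta_j\in\mathcal K_i$ then confines $w_i$ to a fixed cap of angular radius $\arctan2\alpha$. In dimension at least $d$, a cap of radius $\theta<\pi/2$ has normalized measure at most $\sin^{d-1}\theta$. Hence the probability of any bad query is at most $N^2(2\alpha)^{d-1}\le1/4$.

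Averaging over the seed, we obtain a problem on which the method attains (2) within $N$ queries with probability at most $1/4$. □

### The lower bounds

**Theorem 2** *There are absolute constants $c,\kappa_0>0$ such that, for all $n\ge5$ and $\kappa\ge\kappa_0$,*
$$\kappa^{cn}\le\mathcal C(n,\kappa,\infty)\le1+(3\kappa)^{2n}.$$
*The lower bound holds for problems with piecewise smooth $F$, a $C^\infty$ merit function and a unique solution.*

*Proof:* The upper bound is in Theorem 1. Take $D=0$, $M=1$, $k=2$ and $d=\lfloor(n-1)/2\rfloor$, so that $d-1\ge n/6$. Put
$$\alpha=2\kappa^{-1/C_0},\qquad N=\bigl\lfloor\tfrac12(2\alpha)^{-(d-1)/2}\bigr\rfloor,\qquad J=N-1.$$
For large $\kappa_0$ we have $\alpha\le1/8$ and $N\ge\max\{2,\kappa^{cn}\}$. Now apply Lemma 4. □

**Theorem 3** *There are absolute constants $C,L_0$ such that, for all finite $L\ge L_0$, $n\ge(\log L)^3$ and $\kappa\ge(\log L)^C$,*
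$$L^{\,1-C/\log\log L}\le\mathcal C(n,\kappa,L)\le C\kappa^6L\log(\kappa L).$$
*The lower bound holds for problems with the additional properties in Theorem 2. If also $\kappa=L^{o(1)}$, then the complexity is $L^{1+o(1)}$, and Algorithm 1 is optimal up to a factor $L^{o(1)}$.*

*Proof:* The upper bound is in Theorem 1. Take $\alpha=1/8$, $J=1$ and $M=D\ge2$. Then $k=D^2+2$ and $N=2(D+1)^D$. With $d=\lceil\log_2N\rceil+2$ we have $N^2(2\alpha)^{d-1}\le1/4$. By the definition of $\tau$, there is an absolute constant $C_1\ge1$ with
$$(k/\alpha)^{C_0}/\tau\le(C_1D)^D.$$

Let $D$ be the largest integer with $(C_1D)^D\le L$. Then $D=O(\log L/\log\log L)$. For large $L$, it follows that $kd+1\le(\log L)^3$ and $(k/\alpha)^{C_0}\le(\log L)^C$. So the blocks fit into $\mathbb R^{n-1}$ and Lemma 4 applies. By maximality of $D$,
$$L<(C_1(D+1))^{D+1}\le C^DN,$$
which gives $N\ge L^{1-C/\log\log L}$. □

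**Remark 1** Theorem 3 rules out every query bound polynomial in $n$, $\kappa$ and $\log L$ for this class. This is compatible with fast local convergence. In every hard problem, $G$ is smooth with nonsingular Jacobian near the solution, so the difficulty lies in reaching that neighbourhood.

**Remark 2** Condition (A1) does not prescribe the sign of $\det V$. The oscillations in Lemma 1 reverse that sign, and the Clarke Jacobians of our examples contain singular matrices away from the solution. We prove no lower bound under the stronger assumption that all Clarke Jacobians are uniformly nonsingular.

## EXAMPLES

The following two examples carry the lower bounds over to other common formulations.

**Example 1** Consider the standard problem, $Z(x)=x$. The lower bounds remain valid, with a shifted starting point, if (A1)–(A3) are imposed only on the level set where the residual has norm at most 2. Uniqueness of the solution is lost.

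Take a hard residual $G$ from above and define
$$\hat G(y,s)=G(y,|s+3|-3),\qquad x^0=50\kappa(1,\dots,1)^{\mathrm T},\qquad F(x)=-\hat G(x-x^0).$$
By the construction in Lemma 1, the last component of $G$ is at least $h/2$ whenever $s\ge-3$ and $h\ge6$. Since $\varphi(y)\ge\|y\|-1$, we get $f_n(x)\le-3$ for $\|x-x^0\|\ge20$. The natural residual has norm at least 3 there. For $\|x-x^0\|\le20$ we have $x_i\ge30\kappa>f_i(x)$, so the natural residual equals $F$.

The level set is therefore compact and avoids the hyperplane of reflection, on which $\|\hat G\|\ge3$. It inherits (A1)–(A3). One query to the new problem can be answered by one query to $G$, and halving the residual at $x^0$ yields a point satisfying (2) for $G$.

**Example 2** Consider the Fischer-Burmeister residual $\Phi_i=\sqrt{z_i^2+f_i^2}-z_i-f_i$, which is also proposed in Ref. 1. Keep $Z$ from Lemma 1, write the hard residual as $G=(g_1,\dots,g_n)^{\mathrm T}$, and set
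$$f_i=g_i+\frac{g_i^2}{2(z_i-g_i)}.$$
Then $z_i+f_i-g_i>0$ and $(z_i+f_i-g_i)^2=z_i^2+f_i^2$, so $\Phi=-G$. Both lower bounds thus hold when the hypotheses are stated for the row-wise B-subdifferential of $\Phi$ and the merit function $\frac12\|\Phi\|^2$.
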